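# The Exact Approximation Power of Deep Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case error with which deep networks with piecewise linear activation functions approximate smooth functions is determined up to a factor $1+o(1)$. Each weight is credited with the logarithm of the break point bound of the layers that follow it, and the total is called the capacity of the architecture. First, deep and wide architectures are shown to approximate Hölder balls and classes of strongly convex functions asymptotically as well as the best code whose length is their capacity, and no better. Second, the best error attainable with a given number of hidden units is found, with and without a constraint on the depth. For 1-Lipschitz functions on $[0,1]$, the error of a standard network of width $\omega$ and large depth $d=\omega^{o(1)}$ is asymptotic to $2/(\omega^2d^2\log_2\omega)$, and that of $N$ freely connected ReLU's is asymptotic to $6/N^3$.

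## 1. Introduction

A feedforward network can approximate any continuous function if it is allowed to grow (Hornik et al., 1989). One would like to know how well a given architecture performs on a given class of functions, and how few hidden units suffice for a prescribed accuracy.

For piecewise linear activation functions, one approach counts break points (Telgarsky, 2016; Liang & Srikant, 2017; Yarotsky, 2017). Mehrabi, Tchamkerten and Yousefi (2018) showed that a cycle-free network of depth $d$ and average width $\omega$, whose activation function has $t$ pieces, has at most $((t-1)\omega+1)^d$ linear pieces on any segment. They deduced lower bounds on the size needed to approximate strongly convex functions. At large depth these bounds are only logarithmic in the accuracy.

A second approach stores the target function in the digits of the weights. It gives the order of the worst-case error for networks whose layers have equal width (Yarotsky, 2018; Lu et al., 2021; Shen et al., 2022; Nagler, 2026). These results hold up to unspecified factors, and such factors can hide the effect of reshaping the layers, adding connections, or changing the activation function.

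In this paper we show that the break point bound, applied weight by weight, gives the exact answer. A weight followed by layers that can produce $B$ linear pieces is worth $\log_2B$ bits. Under mild conditions on its depth and width, an architecture approximates a smoothness class as well as the best code with that total number of bits, and no better (Theorem 1).

Our second result concerns the smallest network (Theorem 2). With $N$ hidden units and depth $d$, where $1\ll d\ll N$, the best layered network is worth $\frac14N^2\log_2((t-1)N/d+1)^d$ bits. For slowly growing depth, connections between non-neighbouring layers double this number. With no constraint on the depth it becomes $\frac16N^3\log_2t$ for the usual activation functions.

Section 2 gives the definitions and Section 3 the results. Section 4 relates them to earlier work, and Section 5 proves them.

## 2. Preliminaries

We fix $\mathcal R=[0,1]^n$ and an activation function $\sigma\in\Sigma_t$, the set of piecewise linear functions, continuous or not, with $t\ge2$ pieces. Logarithms are in base 2, $z_+=\max(z,0)$, and $a\sim b$ means $a/b\to1$. Implied constants may depend on $n$, on $\sigma$ and on the function class.

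**Definition 1 (Architecture).** An architecture $\mathcal A$ has an input layer $0$ with $\omega_0=n$ units, hidden layers $1,\dots,d$ with $\omega_1,\dots,\omega_d$ units, and an output layer $d+1$ with one unit. For each $i\ge1$ it specifies an index $j_i<i$. The input $z_v$ of a unit $v$ in layer $i$ is an arbitrary affine function of the outputs of layers $j_i,\dots,i-1$. A hidden unit outputs $\sigma(z_v)$ and the output unit outputs $z_v$. The architecture is *layered* if $j_i=i-1$ for all $i$, and *dense* if $j_i=0$ for all $i$.

Every cycle-free network of depth $d$ fits a dense architecture with $d$ hidden layers: sort the units by the length of the longest path from the input.

We write $N=\omega_1+\dots+\omega_d$. We let $w_i$ be the number of weights and biases entering layer $i$, and set $W_k=w_1+\dots+w_k$ and $W=W_{d+1}$.

**Definition 2 (Capacity).** Let $B_i=\prod_{k=i}^d((t-1)\omega_k+1)$. The capacity of $\mathcal A$ is
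$$C(\mathcal A)=\sum_{i=1}^d w_i\log B_i=\sum_{k=1}^dW_k\log\big((t-1)\omega_k+1\big).$$

The number $B_i$ is the bound that the recursion of Mehrabi et al. (2018, Proposition 1) gives for the number of pieces produced by layers $i,\dots,d$. As in their paper,
$$B_1\le\big((t-1)N/d+1\big)^d\le t^N,\tag{1}$$
and the middle term is non-decreasing in $d$. In particular $C(\mathcal A)=O(N^3)$.

The spread of the parameters over the layers is measured by
$$\kappa=\sum_{i=1}^{d+1}\frac{w_i}W\log\frac W{w_i}\le\log(d+1).$$

**Definition 3 (Regular sequence).** A sequence of architectures with capacities $C$ is regular if:

- **(R1)** $\min_{1\le i\le d}\omega_i\to\infty$ and $W\log N+Wd(1+\kappa)=o(C)$.
- **(R2)** There is $\gamma\in(0,1/2]$ such that, for every fixed $c$, the first $c$ and the last $c$ hidden layers eventually have at least $N^\gamma$ units each, and the weights leaving layers $0,\dots,c$ contribute $o(C)$ to $C$.

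For instance, layered and dense architectures with $\omega_1=\dots=\omega_d=\omega$ are regular when $d\to\infty$ and $\log d=o(\log\omega)$.

For a class $\mathcal G$ of functions on $\mathcal R$, let $2^{H(\varepsilon)}$ be the least number of functions such that every $g\in\mathcal G$ is uniformly within $\varepsilon$ of one of them. Thus $H(\varepsilon)$, the metric entropy, is the length of the shortest code for $\mathcal G$ at accuracy $\varepsilon$.

**Definition 4 (Smoothness class).** Let $s>0$ and $m=\lceil s\rceil-1$. A class of smoothness $s$ is a bounded subset $\mathcal G$ of the Hölder space $C^{m,s-m}(\mathcal R)$ with two properties.

1. For $g\in\mathcal G$, an integer $K\ge1$ and $i\in\{0,\dots,K-1\}^n$, the function $u\mapsto K^sg((i+u)/K)$ differs from a member of $\mathcal G$ by a polynomial of degree at most $m$.
2. $\liminf_{\varepsilon\to0}\varepsilon^{n/s}H(\varepsilon)>0$.

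One example is the Hölder ball given by $\|D^jg(x)\|\le1$ for $j\le m$ and $\|D^mg(x)-D^mg(y)\|\le\|x-y\|_\infty^{s-m}$, where derivatives are normed as multilinear forms on $\ell_\infty^n$. Another, with $s=2$ and $0<\mu<\mu'$, is the class of strongly convex functions
$$\mathcal G_{\mu,\mu'}=\{g\in C^2(\mathcal R):\ \mu I\preceq\nabla^2g\preceq\mu'I,\ g(0)=0,\ \nabla g(0)=0\}.$$
In both examples property 1 follows by subtracting a Taylor polynomial. Property 2 follows by adding small disjoint bumps with arbitrary signs to $0$ or to $(\mu+\mu')\|x\|_2^2/4$, respectively.

**Lemma 1.** *For a class of smoothness $s$, the limit $h=\lim_{\varepsilon\to0}\varepsilon^{n/s}H(\varepsilon)$ exists and lies in $(0,\infty)$.*

*Proof.* Fix $\rho\in(0,1)$ and cut $\mathcal R$ into $K^n$ equal cells. In the local coordinates of each cell, $g=K^{-s}\tilde g+p$ with $\tilde g\in\mathcal G$ and $p$ a polynomial. Describe $\tilde g$ to accuracy $\rho$, and round the coefficients of $p$ to multiples of $\rho^2K^{-s}$.

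By Taylor's theorem and equivalence of norms on polynomials, the polynomials of two adjacent cells differ by $O(K^{-s})$ on both cells. Visit the cells along a path. The first rounded polynomial costs $O(\log(2K/\rho))$ bits and each later one costs $O(\log(2/\rho))$ bits. Hence, for a constant $c$,
$$H\big(K^{-s}(\rho+c\rho^2)\big)\le K^n\big(H(\rho)+c\log(2/\rho)\big)+c\log (2K).$$
Since $H$ is monotone, letting $K\to\infty$ gives
$$\limsup_{\varepsilon\to0}\varepsilon^{n/s}H(\varepsilon)\le(\rho+c\rho^2)^{n/s}\big(H(\rho)+c\log(2/\rho)\big)<\infty.$$
Now let $\rho\to0$ along a sequence that realizes the lower limit. ∎

For the Hölder ball with $n=s=1$, Kolmogorov and Tikhomirov (1959) showed that $h=1$.

Finally, the error of a family $\mathbb F$ of networks is
$$\mathcal E(\mathbb F,\mathcal G)=\sup_{g\in\mathcal G}\,\inf_{f\in\mathbb F}\,\sup_{x\in\mathcal R}|f(x)-g(x)|.$$
We identify an architecture with the family of its networks. No bound is imposed on the weights.

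## 3. Main Results

Throughout this section $\mathcal G$ is a class of smoothness $s$ and $h$ is the constant of Lemma 1.

**Theorem 1.** *Let $\sigma\in\Sigma_t$ be continuous and not affine. Along every regular sequence of architectures,*
$$\mathcal E(\mathcal A,\mathcal G)\sim\left(\frac h{C(\mathcal A)}\right)^{s/n}.$$
*The lower bound holds for every $\sigma\in\Sigma_t$.*

Equivalently, $H(\mathcal E(\mathcal A,\mathcal G))\sim C(\mathcal A)$. The class enters only through its entropy, and the architecture only through its capacity. Since the widths grow, $t$ affects $C(\mathcal A)$ only by a factor $1+o(1)$. So in wide networks all continuous non-affine piecewise linear activation functions have the same approximation power.

**Corollary 1.** *Let $\sigma$ be as in Theorem 1, and let all hidden layers have width $\omega$, with $d\to\infty$ and $\log d=o(\log\omega)$. The errors of the layered and of the dense architecture are asymptotic, respectively, to*
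$$\left(\frac{2h}{\omega^2d^2\log\omega}\right)^{s/n}\qquad\text{and}\qquad\left(\frac{6h}{\omega^2d^3\log\omega}\right)^{s/n}.$$

*Proof.* We have $\log B_i\sim(d-i+1)\log\omega$. For $2\le i\le d$, $w_i\sim\omega^2$ in the first case and $w_i\sim(i-1)\omega^2$ in the second. Sum over $i$. ∎

As another example, in the same range of $\omega$ and $d$, compare the narrowing layered architecture $\omega_i=(d+1-i)\omega$ with the widening one $\omega_i=i\omega$. For $n=1$ they have the same depth, number of units, number of weights and break point bound. Their capacities are asymptotic to $\frac14\omega^2d^4\log\omega$ and $\frac1{12}\omega^2d^4\log\omega$. On Lipschitz functions, reversing the order of the layers therefore triples the error.

Next we optimize over the architecture. Call a continuous $\sigma\in\Sigma_t$ a *zigzag* if, for some affine function $\ell$, the difference $\sigma-\ell$ changes sign in the interior of each of the $t$ pieces. Examples are the ReLU and the leaky ReLU, with $t=2$, and the hard tanh and ReLU6, with $t=3$.

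**Theorem 2.** *Let $\sigma\in\Sigma_t$ be continuous and not affine, and let $N\to\infty$. In each case below, $\mathbb F$ consists of all networks of the stated kind with at most $N$ hidden units, and*
$$\mathcal E(\mathbb F,\mathcal G)\sim(h/C)^{s/n}.$$

*(a) Layered networks of depth at most $d$, where $d\to\infty$ and $N/d\to\infty$:*
$$C=\tfrac14N^2d\log(N/d).$$

*(b) Cycle-free networks of depth at most $d$, where $d\to\infty$ and $\log d=o(\log N)$:*
$$C=\tfrac12N^2d\log(N/d).$$

*(c) Cycle-free networks of any depth, where $\sigma$ is a zigzag:*
$$C=\tfrac16N^3\log t.$$

*The lower bounds hold for every $\sigma\in\Sigma_t$.*

In the range of (b), forbidding connections between non-neighbouring layers thus costs a factor $\sqrt2+o(1)$ in the number of units. The value in (c) is asymptotically the capacity of the dense architecture with $N$ layers of one unit, although that sequence is not regular. Inverting (c) gives the size of the smallest network.

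**Corollary 2.** *If $\sigma$ is a zigzag, the least number of hidden units with which every $g\in\mathcal G$ can be approximated within $\varepsilon$ is asymptotic to $(6H(\varepsilon)/\log t)^{1/3}$. For $\mathcal G_{\mu,\mu'}$ this is $(6h/\log t)^{1/3}\varepsilon^{-n/6}$.*

The proofs also give the following.

**Corollary 3.** *In the settings of Theorems 1 and 2, the VC dimension of the family of networks is asymptotic to $C(\mathcal A)$ and to $C$, respectively.*

These results do not give the constant at bounded depth, or for layers of equal width $\omega\ge2$ when $\log d$ is comparable to or larger than $\log\omega$. The constructions use very large and very precise weights.

## 4. Comparison with Previous Works

The lower bounds of Mehrabi et al. (2018), such as $N\ge\frac12\log_t(\mu n/(16\varepsilon))$, hold for each individual strongly convex function. Ours concern the hardest function in the class, and they are attained. Their break point bound improves that of Yarotsky (2017) by a factor $d^d$. This factor is visible in Theorem 2(a), where the answer contains $\log(N/d)$ and not $\log N$.

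For layered ReLU networks of width $O(\omega)$ and depth $O(d)$, the rate $(\omega^2d^2\log\omega)^{-s/n}$ on Hölder balls is due to Shen et al. (2022) for $s\le1$ and to Nagler (2026) for all $s$. Earlier steps include Yarotsky (2018), Yarotsky and Zhevnerchuk (2020) and Lu et al. (2021); see Siegel (2023) for Sobolev and Besov classes. Nagler's construction has bounded weights and needs no relation between $\omega$ and $d$. In these two respects it is more general than Corollary 1. These results, like the comparisons between network size and metric entropy in Elbrächter et al. (2021), hold up to constant or logarithmic factors.

Bartlett et al. (2019) bound the VC dimension by $O(\sum_kW_k\log N)$ and by $O(WN)$, and they observe that weights near the input count for more in the first bound. In the setting of Corollary 1, their estimate of the growth function already implies the upper half of Corollary 3. That estimate pays at every layer for the number of sample points and for the degree of the polynomials involved. The first cost would spoil the constant in Theorem 1, and both would spoil the order in Theorem 2(a). For instance, at $d=N/\log N$ their bounds give $O(N^3)$, while the true value for layered networks is asymptotic to $N^3\log\log N/(4\log N)$.

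Table 1 summarizes the comparison. Each entry is the number $C$ for which the error is $(h/C)^{s/n}$.

**Table 1.** Comparison of bounds, in the ranges stated in Section 3.

| Networks | Previous | This paper, up to $1+o(1)$ |
|---|---|---|
| Layered, width $\omega$, depth $d$ | $\Theta(\omega^2d^2\log\omega)$ (Nagler) | $\frac12\omega^2d^2\log\omega$ |
| Regular architecture | $O(\sum_kW_k\log N)$ (Bartlett et al.) | $\sum_iw_i\log B_i$ |
| Layered, $N$ units, depth $d$ | $O(N^2\min\{d\log N,N\})$ (Bartlett et al.) | $\frac14N^2d\log(N/d)$ |
| Cycle-free, $N$ units | $O(N^3)$ (Bartlett et al.) | $\frac16N^3\log t$ |

Several ideas in the proofs come from elsewhere. Counting sign vectors in parameter space follows Goldberg and Jerrum (1995) and Bartlett et al. (1998; 2019), and the last two papers introduced the extraction of bits from weights. Multi-degree bounds of the type of Lemma 2 are known (Basu & Rizzie, 2018); we include a short proof. Sawtooth and squaring networks are from Telgarsky (2016) and Yarotsky (2017), and the use of a coarse and a fine grid is from Yarotsky (2018). Matching a counting bound by a locally decodable code is Lupanov's (1965) principle for Boolean circuits. Gashkov (1994) studied related questions for circuits that approximate continuous functions.

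## 5. Analysis

Proposition 1 shows that an architecture cannot hold asymptotically more bits than its capacity. Propositions 2 and 3 show that this many bits can be stored and read. Proposition 4 turns stored bits into an optimal approximation. The theorems follow by combining them.

### 5.1 Counting networks

**Definition 5 (Trace and pattern).** The trace of a network $f$ at a pair $(x,y)\in\mathcal R\times\mathbb R$ lists the sign of $f(x)-y$ and the signs of $z_v(x)-\zeta$, for all hidden units $v$ and all break points $\zeta$ of $\sigma$. Signs take values in $\{-,0,+\}$. The pattern of $f$ on $q$ pairs is the list of its $q$ traces. We let $\Pi(q)$ be the largest number of patterns that networks of architecture $\mathcal A$ produce on $q$ pairs.

Suppose that every unit in the layers before $v$ is frozen on one piece of $\sigma$. Then $z_v(x)$ is a polynomial in the parameters, and for each $i$ it is affine in the $w_i$ parameters entering layer $i$.

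We use Theorem 2 of Warren (1968) in the following form. For $M\ge V$ polynomials of degree at most $\Delta$ on $\mathbb R^V$, the set where none of them vanishes has at most $2(4e\Delta M/V)^V$ connected components.

**Lemma 2.** *Split $V$ real variables into nonempty groups of sizes $w_1,\dots,w_D$. For $M$ polynomials that are affine in each group, the logarithm of the number of sign vectors is at most*
$$V\log(1+M/V)+\sum_jw_j\log(V/w_j)+O(V).$$

*Proof.* Choose one point for each sign vector. Let $R$ exceed the absolute values of all their coordinates. Let $\eta>0$ be smaller than every nonzero absolute value of the polynomials at these points. Consider the $2M+2V$ polynomials $p\pm\eta$ and $R\pm\theta$, where $p$ runs over the given polynomials and $\theta$ over the variables. None of them vanishes at a chosen point, and their signs distinguish the chosen points.

Set $k_j=\lceil Dw_j/V\rceil$. Replace each variable $\theta$ of group $j$ by $R\,T_{k_j}(u)$, where $T_k$ is the Chebyshev polynomial of degree $k$ and $u$ is a new variable. The degrees are now at most $\sum_jk_j\le2D$.

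Every value in $(-1,1)$ has $k$ preimages under $T_k$, separated by points where $T_k=\pm1$. So each chosen point has $\prod_jk_j^{w_j}$ preimages, and all these preimages lie in different components. By Warren's theorem, the number of chosen points is at most
$$2\big(16e(1+M/V)\big)^V\prod_j(D/k_j)^{w_j}.$$
Finally, $D/k_j\le V/w_j$. ∎

The next lemma shows that $O(W)$ pairs account for almost all of $\log\Pi(q)$.

**Lemma 3.** *For integers $K,q\ge2$,*
$$(1-1/K)\log\Pi(q)\le\log\Pi(KW)+O(KW\log(qW)).$$

*Proof.* Fix $q$ pairs, let $\mathcal P$ be the set of patterns on them, and set $\lambda=|\mathcal P|^{1/(KW)}$. Given a nonempty $S\subseteq\mathcal P$, call a trace at a pair *common in $S$* if at least $|S|/\lambda$ members of $S$ have that trace there. Each pair has at most $\lambda$ common traces.

Given $P\in\mathcal P$, start with $S=\mathcal P$. As long as $P$ has a trace that is not common in $S$, choose such a pair and keep only the members of $S$ that agree with $P$ there. Each step divides $|S|$ by more than $\lambda$, and $P$ stays in $S$. So there are at most $KW$ steps. The final set $S$ is determined by the chosen pairs and the traces of $P$ at them. There are therefore at most $(q+1)^{KW}\Pi(KW)$ final sets.

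Fix a final set $S$. It remains to count the patterns all of whose traces are common in $S$. A common trace at a pair freezes every unit, and so turns the quantities of Definition 5 into at most $tN$ polynomials in the parameters. By induction over the layers, a network has this trace exactly when these polynomials have the signs listed in the trace.

The patterns in question are thus determined by the signs of at most $q\lambda tN$ polynomials. By Lemma 2, the logarithm of their number is at most $W\log\lambda+O(W\log(qW))$. Since $W\log\lambda=K^{-1}\log|\mathcal P|$, the lemma follows. ∎

**Proposition 1.** *For every architecture and all integers $K,q\ge2$,*
$$\log\Pi(q)\le\frac K{K-1}\,C(\mathcal A)+O\big(KW\log(qW)+KWd(1+\kappa)\big).\tag2$$
*For the dense architecture with $N$ layers of one unit, and $q=N^{O(1)}$,*
$$\log\Pi(q)\le\big(\tfrac16+o(1)\big)N^3\log t.\tag3$$

*Proof.* Take $KW$ pairs and reveal the pattern one layer at a time. Given the earlier layers, the signs in hidden layer $k$ are those of at most $KW(t-1)\omega_k$ polynomials in $W_k$ variables. By Lemma 2, the logarithm of the number of possibilities is at most
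$$W_k\log\big((t-1)\omega_k+1\big)+W_k\log(KW/W_k)+W\kappa+O(W).$$
The second term is at most $KW$. The output unit adds $O(KW+W\kappa)$. Summing gives
$$\log\Pi(KW)\le C(\mathcal A)+O(KWd(1+\kappa)),$$
and Lemma 3 yields (2).

For (3), take $q$ pairs and reveal the pattern in blocks of $\beta=\lceil\sqrt N\rceil$ units. Given the earlier blocks, the input of the $j$-th unit of a block is one of at most $t^{j-1}$ polynomials at each pair. So the signs in block $k$ are determined by those of at most $qt^\beta$ polynomials in at most $(k\beta)^2/2+O(N)$ variables. By Lemma 2, the block contributes at most
$$\big((k\beta)^2/2+O(N)\big)\big(\beta\log t+O(\log N)\big).$$
Sum over $k\le\lceil N/\beta\rceil$ and add $O(N^2\log N)$ for the output unit. ∎

### 5.2 Storing bits

Let $\gamma$ be as in (R2), or $\gamma=1/2$ in the setting of Theorem 2(c). Call a sequence of layered ReLU networks *small* if their depth is bounded and their width is at most $N^{\gamma/2+o(1)}$. Composing boundedly many small networks gives a small network. So does running $N^{o(1)}$ of them, with common bounds, in parallel. Two ReLU's copy a value from one layer to the next.

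For an integer $r\ge1$, the sawtooth $\Lambda_r(\xi)=\operatorname{dist}(r\xi,2\mathbb Z)$ is computed on $[0,1]$ by one layer of $r$ ReLU's. It satisfies $\Lambda_r\circ\Lambda_{r'}=\Lambda_{rr'}$. It maps $[0,1]$, and every interval of length $2/r$, onto $[0,1]$.

**Lemma 4.** *Let $M=N^{O(1)}$ and $\tau\in(0,1)$, where $\tau$ may depend on $N$. Small networks can compute:*

1. *$\lfloor x\rfloor$ for all $x\in[0,M]$ with fractional part at most $1-\tau$, and hence the quotient and remainder of an integer in $[0,M]$ by a given positive integer;*
2. *$\operatorname{dist}(x,\mathbb Z)$ on $[0,M]$;*
3. *the product of two reals in $[-M,M]$ within $1/M$, and the exact product of two integers in $[-M,M]$;*
4. *$y_\nu$ from $(\nu,y_1,\dots,y_Q)$, for $Q=N^{o(1)}$ and $y_j$ in any given bounded set;*
5. *an interpolant of given values on a cubical grid with $N^{o(1)}$ nodes in bounded dimension, whose value at each point is a convex combination of the values at the vertices of the smallest grid face containing that point.*

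*Proof.* Let $r=\lceil N^{\gamma/2}\rceil$, so that $M$ has boundedly many digits in base $r$.

For 1, the leading digit of $x$ is a sum of $r-1$ ramps of width $\tau$. Subtract its contribution and repeat. For 2, compose $\Lambda_r$ boundedly many times and rescale.

For 3, let $\psi(x)=x(1-x)$ and let $I$ be its linear interpolant at the multiples of $1/r$. Then $\psi=I+r^{-2}\psi\circ\Lambda_r$ on $[0,1]$. Iterating $j$ times computes $\psi$ within $r^{-2j}$. Rescaling and polarization give products, and rounding by part 1 makes integer products exact.

For 4, if all $|y_j|\le A$, then $y_\nu=\sum_j(y_j+A-2A|\nu-j|)_+-A$.

For 5, interpolate linearly on the standard (Kuhn) triangulation. For the integer grid, its basis functions are the translates of $(1-\max(0,u_1,u_2,\dots)+\min(0,u_1,u_2,\dots))_+$. ∎

A *table* $T$ is a list of records $T[0],T[1],\dots$ of equal length $O(\log N)$ bits, viewed as integers. Its size is its total number of bits.

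**Definition 6 (Storage).** A sequence of families $\mathbb F$ *stores $C$ bits* if the following holds for every fixed $\delta>0$ and $J\ge1$. Let $a_0,\dots,a_J$ and $F$ be small networks. Let $T_0$ be a table of size at most $(1-\delta)C$, and let $T_1,\dots,T_J$ be tables of size $o(C)$. Then for large $N$, whatever the contents of the tables, some $f\in\mathbb F$ has the form
$$f(x)=F\big(x,y_0(x),\dots,y_J(x)\big),\qquad x\in\mathcal R,$$
where $y_j(x)=T_j[a_j(x)]$ whenever $a_j(x)$ is an address of $T_j$.

**Proposition 2.** *If $\sigma$ is continuous and not affine, a regular sequence of architectures stores $C=C(\mathcal A)$ bits.*

*Proof.* Near a break point, and up to affine changes of argument and value, $\sigma$ equals $z_++\alpha z$ for some real $\alpha$. This function is positively homogeneous and all signals are bounded on $\mathcal R$. We may therefore assume $\sigma(z)=z_++\alpha z$ everywhere. One unit can then copy a bounded signal, and two units in the same layer can act as a ReLU.

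Fix a small $\rho>0$. Suppose that records have at most $c_0\log N$ bits, with $c_0\ge1$. Pack them into *pages* of $b=\lceil c_0\rho^{-1}\log N\rceil$ bits. This wastes at most a fraction $\rho$ of each full page.

The first $c$ and the last $c$ hidden layers are reserved for small networks described below. Their depths have bounds independent of $c$, and we take $c$ to be a constant exceeding these bounds. They fit by (R2). The other hidden layers are called *middle* layers.

In a middle layer $i$, set $r_i=\lfloor\rho\omega_i/(4J+4)\rfloor$. Give $\lfloor(1-\rho)\omega_i\rfloor$ *memory units* to $T_0$, and $r_i$ memory units to each other table. Give each table a further $r_i+O(1)$ ReLU's. This uses at most $\omega_i$ units for large $N$. We now describe the construction for one table.

*Step 1: reading a weight.* Number the memory units consecutively, layer by layer. Each connection $u\to v$ between memory units holds a number $\theta_{uv}\in[0,1]$. To read the connection $u^*\to v^*$, we use the polynomial
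$$\pi(v)=1-2(v-u^*)^2(v-v^*)^2.$$
It equals $1$ at $u^*$ and $v^*$ and is at most $-1$ at all other integers. Its five coefficients are copied through the middle layers. For a small $\eta>0$, give memory unit $v$ the input
$$z_v=\pi(v)+\eta\sum_{u\to v}\theta_{uv}\big(\sigma(z_u)-\alpha\pi(u)\big).\tag4$$
This is a fixed affine function of the coefficients of $\pi$ and of outputs to which $v$ is connected.

Let $\eta\to0$ with $N$ fixed. By induction over the layers, $z_v=\pi(v)+O(\eta)$. The bracket in (4) is therefore $\pi(u)_++O(\eta)$. It follows that
$$z_{u^*}=1+O(\eta^2),\qquad z_{v^*}=1+\eta\theta_{u^*v^*}+O(\eta^2),$$
and that all other $z_v$ are negative.

Let $S_i$ be the sum of $(z_v)_+=\sigma(z_v)-\alpha z_v$ over the memory units of layer $i$. One extra unit in that layer copies $\sum_vz_v$, so $S_i$ is an affine function of the outputs of layer $i$. Let $i^*$ be the layer of $v^*$. Then $\eta^{-1}(S_i-1)_+$ tends to $\theta_{u^*v^*}$ for $i=i^*$, and to $0$ for every other $i$.

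*Step 2: reading a page.* Define checkpoints $k_1<k_2<\cdots$ as follows. Set $k_1=c+1$. Let $k_{\nu+1}$ be the least $k<d-c$, if there is one, for which $\prod_{k_\nu<i\le k}r_i\ge2^{b+2}$.

The index $\nu^*$ of the requested checkpoint and its square are copied through the middle layers. Starting from $\xi_c=S_c=Y_c=0$, middle layer $i$ computes
$$\xi_i=\Lambda_{r_i}(\xi_{i-1})+\eta^{-1}(S_{i-1}-1)_+,$$
$$Y_i=\begin{cases}Y_{i-1}+\big(\xi_{i-1}-(\nu-\nu^*)^2\big)_+&\text{if }i-1=k_\nu,\\ Y_{i-1}&\text{otherwise.}\end{cases}$$
This takes $r_i+O(1)$ ReLU's. In the limit $\eta\to0$ we have $\xi_i=0$ for $i\le i^*$, and $\xi_{i^*+1}=\theta_{u^*v^*}$, and $\xi_i=\Lambda_{r_i}(\xi_{i-1})$ afterwards. Also $Y_{d-c}=\xi_{k_{\nu^*}}$ in this limit.

Let $\ell_i$ be the number of checkpoints after layer $i$. Represent a page $p\in\{0,\dots,2^b-1\}$ by the interval $2^{-b}[p+\frac14,p+\frac34]$. The sawtooth between consecutive checkpoints maps each such interval onto $[0,1]$. Working backwards from the last checkpoint, we can therefore choose $\theta_{u^*v^*}$ so that the limiting values at the $\ell_{i^*}$ later checkpoints represent any prescribed pages.

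There are finitely many requests $(u^*,v^*,\nu^*)$. So for one sufficiently small $\eta$, Lemma 4(1) with $\tau=1/8$ recovers every requested page exactly from $2^bY_{d-c}$. Thus each memory connection entering layer $i$ holds $\ell_i$ pages.

*Step 3: addressing.* Let $\delta_N=(Wd(1+\kappa)/C)^{1/2}$, which tends to $0$ by (R1). Call layer $i$ *heavy* if $w_i\ge WN^{-\delta_N}$. There are $N^{o(1)}$ heavy layers. We store pages only on connections entering heavy middle layers, and set the other $\theta_{uv}$ to zero.

For one such layer, the requests $(u^*,v^*,\nu^*)$ form a product of three integer intervals. Assign consecutive page numbers to them, one layer after another. Then:

- A division turns a record address into a page number and a position in the page.
- A sum of $N^{o(1)}$ ramps identifies the layer that holds the page.
- Two divisions for each heavy layer, followed by a selection, give the request.
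- Integer products give $(\nu^*)^2$ and the coefficients of $\pi$.

By Lemma 4 these operations, preceded by $a_j$, form a small network. It occupies the first $c$ layers. The input $x$ and the position in the page are copied through the middle layers. The last $c$ layers recover the page, split it into its $O(\log N)$ records, select one, and apply $F$. This is also a small network, because $2^b=N^{O(1)}$.

*Step 4: counting.* The sum of $\log r_k$ between consecutive checkpoints is at most $b+2+\log N$. Moreover, $\log r_k\ge\log((t-1)\omega_k+1)-O(1)$. Hence, for every middle layer,
$$b\,\ell_i\ge(1-2\rho)\log B_i-O(d+\log N).$$
Summed over all connections, the error term is $o(C)$ by (R1).

The parameters left out so far also contribute $o(C)$ to $C$:

- Weights leaving layers $0,\dots,c$ do so by (R2).
- Weights entering the last $c$ hidden layers contribute $O(W\log N)$.
- The biases of layer 1 are no more numerous than its weights, and those of a later layer $i$ are a fraction $o(1)$ of $w_i$.
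- Layers that are not heavy receive at most $W\kappa/(\delta_N\log N)$ parameters, by the definition of $\kappa$. Each contributes at most $d\log(tN)$, for a total of $O(\delta_NC)$.

Between any two connected middle layers, a fraction $(1-\rho)^2-o(1)$ of the connections belongs to $T_0$. So there is room for $(1-O(\rho)-o(1))C$ bits of $T_0$, and likewise for $\Omega(C)$ bits of each other table. Choose $\rho$ small compared with $\delta$. ∎

Without a depth constraint, the units that hold the weights must also do the work of the sawtooth. The next construction lets each unit switch between the two roles.

**Proposition 3.** *If $\sigma$ is a zigzag, cycle-free networks with at most $N$ hidden units store $\frac16N^3\log t$ bits.*

*Proof.* All connections are allowed, so the input of a unit is available to all later units. We may thus add any affine function to $\sigma$. After subtracting its leftmost piece, translating and rescaling, we may assume $\sigma(z)=z_+$ for $z\le2$. In particular one unit can act as a ReLU.

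Let $\ell$ be as in the definition of a zigzag. Choose $a,a'$ so that $\{a\xi+a':0<\xi<1\}$ contains the $t$ sign changes of $\sigma-\ell$. For large $A$, the map $\phi(\xi)=A(\sigma-\ell)(a\xi+a')$ sends each of $t$ disjoint closed subintervals of $[0,1]$ onto $[0,1]$. Every finite sequence of these intervals is therefore visited by the orbit of some $\theta\in[0,1]$.

Let $\beta=\lceil\sqrt N\rceil$. A block of $\beta$ units with outputs $o_1,\dots,o_\beta$ computes the $\beta$-th iterate of $\phi$ at $\xi$. Its $j$-th unit has an input of the form
$$\lambda_j\xi+\mu_j+\sum_{l<j}\lambda_{jl}o_l,$$
and its *result* is a fixed affine function of $\xi,o_1,\dots,o_\beta$.

For one table, take $Q=\Theta(\sqrt N)$ blocks and number their units consecutively. A request consists of a unit $v^*$ in a block $i^*$, a unit $u^*$ in an earlier block, and a block index $\nu^*>i^*$. Set
$$\pi(v)=1-\Gamma(v-u^*)^2(v-v^*)^2,\qquad\Gamma=5+2\max_{j,l}|\lambda_{jl}|.$$
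Let $e_i=1$ for $i>i^*$ and $e_i=0$ otherwise. The $j$-th unit $v$ of block $i$ receives
$$z_v=(1-e_i)\pi(v)+\lambda_j\xi_i+\mu_je_i+\sum_{l<j}\lambda_{jl}o_l+\eta\sum_u\theta_{uv}\sigma(z_u).$$
Here $0<\eta\le1$, $\theta_{uv}\in[0,1]$, and $u$ runs over the units of earlier blocks. The value $\xi_i$ is:

- $0$ for $i\le i^*$;
- $\eta^{-1}(S_{i-1}-1)$ for $i=i^*+1$, where $S_{i-1}$ is the sum of the outputs of block $i-1$;
- the result of block $i-1$ for $i>i^*+1$.

The numbers $e_i$, $\xi_i$ and the coefficients of $(1-e_i)\pi$ are obtained by comparisons with $i^*$ and selections among bounded values. This costs $O(1)$ ReLU's per block.

Go through the units of blocks $1,\dots,i^*$ in order. By the choice of $\Gamma$ they all output $0$, except that $u^*$ outputs $1$ and $v^*$ outputs $1+\eta\theta_{u^*v^*}$. Hence $\xi_{i^*+1}=\theta_{u^*v^*}$. The later blocks iterate $\phi$, with an error that vanishes as $\eta\to0$.

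Select $\xi_{\nu^*}$ and iterate $\phi$ on it with $\beta$ further units. At each step, read the index of the current interval with a piecewise linear function that is constant near each of the $t$ intervals. For small $\eta$ this recovers exactly a page of $\beta$ digits in base $t$. By the choice of $\theta_{u^*v^*}$, the $Q-i^*$ pages of this connection can be prescribed freely. Converting a page to binary and selecting a record take $O(\beta)$ units.

Addressing is as in Step 3 of Proposition 2, with the $Q$ blocks in place of the heavy layers. It takes $N^{3/4+o(1)}$ units. So $Q\beta+o(N)$ units hold
$$(1-o(1))\sum_{i=1}^Q(i-1)\beta^2\,(Q-i)\,\beta\log t\sim\tfrac16(Q\beta)^3\log t$$
bits. Take $Q\beta\sim(1-\rho)N$ for $T_0$ and $Q\beta\sim\rho N/(2J)$ for each other table, with $\rho$ small compared with $\delta$. ∎

### 5.3 Encoding smooth functions

The large table can be read only once, since a second copy would cost a constant factor. We use it in the interior of the cells of a grid, and use small tables near the cell boundaries.

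**Proposition 4.** *Suppose that $\mathbb F$ stores $C$ bits, where $C\to\infty$ and $C=N^{O(1)}$. For every class of smoothness $s$,*
$$\mathcal E(\mathbb F,\mathcal G)\le(1+o(1))(h/C)^{s/n}.$$

*Proof.* Fix $\delta\in(0,1/2)$ and define $\varepsilon$ by $h\varepsilon^{-n/s}=(1-2\delta)C$. Set
$$L=\lceil\log(1/\varepsilon)\rceil,\quad k=\lceil L^{1/(2n)}\rceil,\quad K=\lceil\varepsilon^{-1/s}/k\rceil,\quad\tau=1/k.$$
Then $L=O(\log N)$, $(Kk)^{-s}\le\varepsilon$ and $(Kk)^n\sim\varepsilon^{-n/s}$. Cut $\mathcal R$ into $K^n$ cells, and fix $g\in\mathcal G$.

*Step 1: coarse polynomials.* For $i\in\{0,\dots,K\}^n$, let $P_i$ be the Taylor polynomial of degree $m$ of $g$ at $L\lfloor i/L\rfloor/K$, with its coefficients in the monomial basis rounded to multiples of $\varepsilon$. There are $O((K/L)^n)$ such polynomials, and each coefficient has $O(L)$ bits. They fit in boundedly many tables of size $O(K^n)=o(C)$.

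Define the residual
$$g_i(u)=(g-P_i)\big((i+u)/K\big)$$
for $\|u\|_\infty\le1$ with $(i+u)/K\in\mathcal R$. By Taylor's theorem, $|g_i|\le L^{O(1)}\varepsilon$. By Definition 4, on each cell in its domain,
$$g_i=K^{-s}\tilde g+p,\tag5$$
where $\tilde g\in\mathcal G$ in local coordinates and $p$ is a polynomial of degree at most $m$. Since $K^{-s}\le k^s\varepsilon$, also $|p|\le L^{O(1)}\varepsilon$ on the cell. It follows from (5) that $g_i$ varies by at most $\varepsilon/L$ on each cube of a grid of mesh $\tau/L^{c}$, for a large enough integer constant $c$.

*Step 2: records.* For $e\in\{0,1\}^n$, let $R_e$ be the box whose $l$-th side is $[0,1]$ if $e_l=0$ and $[-3\tau,3\tau]$ if $e_l=1$. For each $i$ we describe $g_i$ by one record, on the part of $R_e$ where it is defined.

For $e=0$, use (5). Describe $\tilde g$ within $k^{-s}$ and $p$ within $\varepsilon/L$. The error is at most $\varepsilon(1+1/L)$. By Lemma 1 the record has
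$$H(k^{-s})+O(\log L)=(h+o(1))k^n$$
bits. These records form the table $T_0$. Its size is $(h+o(1))\varepsilon^{-n/s}$, which is at most $(1-\delta)C$ for large $N$.

For $e\ne0$, cut $R_e$ into $O(k^{n-1})$ cubes of side $\tau/c'$, where $c'$ is a large integer constant. On each cube in its domain, $g_i$ is within $\varepsilon/2$ of a Taylor polynomial bounded by $L^{O(1)}\varepsilon$. List these cubes and describe each polynomial within $\varepsilon/2$. The record has $O(k^{n-1}\log L)=o(k^n)$ bits, so the table has size $o(C)$.

*Step 3: decoding.* A record $y$ from Step 2 determines a function $\Phi_e(y,\cdot)$ on $R_e$, set to zero wherever it is not specified. There are only $2^{O(\sqrt L)}=N^{o(1)}$ possible records. Apply Lemma 4(5) to $\Phi_e$, with mesh $1$ in $y$ and mesh $\tau/L^c$ in $u$. This gives a small network that computes $g_i(u)$ within $\varepsilon(1+2/L)$ from the record and from $u$.

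Write $\Delta_l=\operatorname{dist}(Kx_l,\mathbb Z)$. Say that $x\in\mathcal R$ has *type $e$* if $\Delta_l\ge\tau$ whenever $e_l=0$, and $\Delta_l\le3\tau$ whenever $e_l=1$. For such $x$, Lemma 4(1) computes $i=\lfloor Kx+e/2\rfloor$ and $\lfloor i/L\rfloor$, and hence the table addresses. Moreover $u=Kx-i$ lies in $R_e$.

Give each type its own copy of the coefficient tables. Evaluate $P_i(x)$ within $\varepsilon/L$ by Lemma 4(3), and add the decoded residual. The result $f_e$ satisfies
$$|f_e(x)-g(x)|\le\varepsilon(1+3/L)\quad\text{for every }x\text{ of type }e.\tag6$$

*Step 4: combining the types.* Let $A$ be a uniform bound on $\mathcal G$, and let $\bar f_e$ be $f_e$ clipped to $[-A,A]$. Set
$$\chi_e=\frac1\tau\sum_{l:\,e_l=0}(2\tau-\Delta_l)_++\frac1\tau\sum_{l:\,e_l=1}(\Delta_l-2\tau)_+,\qquad f=\max_e\big(\bar f_e-2A\chi_e\big).$$
If $x$ does not have type $e$, then $\chi_e(x)\ge1$, so the corresponding term is at most $-A\le g(x)$. If $x$ has type $e$, the term is at most $g(x)+\varepsilon(1+3/L)$ by (6). Every $x$ has a type with $\chi_e(x)=0$, and that term is at least $g(x)-\varepsilon(1+3/L)$.

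So $f$ approximates $g$ within $\varepsilon(1+3/L)$ on all of $\mathcal R$, whatever the tables return at invalid addresses. By Lemma 4, $f$ has the form required in Definition 6, and only the contents of the tables depend on $g$. Let $N\to\infty$ and then $\delta\to0$. ∎

### Proofs of Theorems 1 and 2 and of Corollary 3

We check two facts in each setting.

- **(A)** The family produces at most $2^{(1+o(1))C}$ patterns on any $N^{O(1)}$ pairs.
- **(B)** The family stores $C$ bits.

For Theorem 1, (A) follows from (2) and (R1) by taking $K$ large, and (B) is Proposition 2. For Theorem 2(c), they are (3) and Proposition 3.

*Theorem 2(a).* There are at most $2^N$ choices of widths, so it suffices to prove (A) uniformly for each of them. In a layered network every connection joins an odd layer to an even one, so $W\le N^2/4+O(N)$. By (1), $C(\mathcal A)\le(1+o(1))C$.

Since $\log x\le2\sqrt x$ and $2\sqrt{w_i}\le\omega_i+\omega_{i-1}+1$,
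$$W\kappa\le2\sqrt W\sum_i\sqrt{w_i}=O(N^2).$$
For fixed $K$, the error term in (2) is therefore $O(N^2(\log N+d))$. This is $o(C)$ because $d\to\infty$ and $N/d\to\infty$.

For (B), set $\omega=N/d$ and $D=\lfloor\sqrt d\rfloor$. Take the layered architecture that has, in order:

1. $D$ layers of width $\lceil N^{1/4}\rceil$;
2. two wide layers;
3. $d-2D-2$ layers of width $\lceil\omega/\log\omega\rceil$;
4. $D$ layers of width $\lceil N^{1/4}\rceil$.

The other layers use $o(N)$ units, so each wide layer can have $(1/2-o(1))N$ units. The weights between the two wide layers contribute $(1-o(1))C$ to the capacity. The estimates above give (R1), and (R2) holds with $\gamma=1/4$. Proposition 2 now gives (B).

*Theorem 2(b).* Here $W\le N^2/2+O(N)$ and $\kappa\le\log(d+1)=o(\log N)$. So (A) follows from (1) and (2) as before.

For (B), take a dense architecture whose first $D=\lfloor\sqrt d\rfloor$ layers have width $\lfloor(1-1/D)N/D\rfloor$, and whose other $d-D$ layers have width $\lfloor N/(Dd)\rfloor=N^{1-o(1)}$. There are $(1/2-o(1))N^2$ weights among the first $D$ layers, and each contributes $(1-o(1))d\log N$. Only $O(cN^2/D)$ weights leave layers $0,\dots,c$. So the sequence is regular and its capacity is asymptotic to $C$. Proposition 2 again gives (B).

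*Conclusion.* By Proposition 4, (B) gives the upper bound on $\mathcal E$ in every setting.

For the lower bound, fix $\delta\in(0,1)$ and let $\varepsilon=((1-\delta)h/C)^{s/n}$. Suppose that $\mathcal E<\varepsilon$ along a subsequence. Choose a grid in $\mathcal R$ so fine that every $g\in\mathcal G$ varies by at most $\varepsilon^2$ between a point and the nearest grid point. Pair each grid point with each multiple of $\varepsilon^2$ in $[-A-2,A+2]$, where $A$ is a uniform bound on $\mathcal G$. This gives $N^{O(1)}$ pairs.

Assign to each $g$ the pattern of a network that approximates it within $\varepsilon$. Functions with the same pattern differ by at most $2\varepsilon+3\varepsilon^2$. They are therefore within $\varepsilon+2\varepsilon^2$ of the midpoint of their pointwise supremum and infimum. By (A),
$$H(\varepsilon+2\varepsilon^2)\le(1+o(1))C.$$
By Lemma 1 the left side is asymptotic to $C/(1-\delta)$, a contradiction. Fact (A) used only that $\sigma\in\Sigma_t$. This proves both theorems.

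For Corollary 3, (A) shows that for large $N$ no set of $\lceil(1+\delta)C\rceil$ points is shattered. Conversely, apply (B) to a table of $q=\lfloor(1-\delta)C\rfloor$ one-bit records, with $a_0(x)=qx_1$ and $F=y_0-\frac12$. The $q$ points $(j/q,0,\dots,0)$, $0\le j<q$, are then shattered. ∎
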